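# RMP: Approximating the MAP Relaxation with Polylogarithmically Many Min-Sum Messages per Edge, and Why Randomness Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast solvers for pairwise graphical models, such as MPLP++ and TRW-S, access the pairwise costs only through min-sum messages. We ask how many such messages any algorithm needs to approximate the linear programming (LP) relaxation of MAP inference. Consider $n$ nodes, $k$ labels, pairwise costs in $[0,1]$ and an additive error $\varepsilon$ per edge. On complete graphs and for a small constant $\varepsilon$, every deterministic algorithm needs $\Omega(k)$ messages per edge, the same order as reading all cost tables. In contrast, a new randomized algorithm, RMP, attains expected error $\varepsilon$ in the dual bound with $O(\varepsilon^{-2}\log^2k)$ messages per edge on every graph. A variant finds node marginals of the same accuracy with $O(n\varepsilon^{-4}\log^4k)$ messages in total, however dense the graph is. On complete graphs and for small fixed $\varepsilon$, both counts are optimal up to the logarithms. An exponential gap also holds for exact MAP inference on a fixed graph when the relaxation has a sharp integral optimum.

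## 1 Introduction

Graphical models used in pose estimation and bio-imaging combine dense graphs with hundreds or thousands of labels. Their pairwise tables are large, and the leading solvers touch them through a single operation, the min-sum message
$$a\ \longmapsto\ \Big(\min_t\,[\theta_{uv}(s,t)+a(t)]\Big)_s .$$
For many structured costs a message takes time linear in the number $k$ of labels, although the table has $k^2$ entries. Tourani, Shekhovtsov, Rother and Savchynskyy [1] call this operation an *oracle call*. They count such calls to compare their MPLP++ algorithm with MPLP [2], TRW-S [3] and min-sum diffusion independently of the implementation.

All four methods improve the dual of the LP relaxation, and all can stall below its optimum. Subgradient methods use the same oracle and reach the optimum, but their guarantees deteriorate polynomially with $k$. This raises a question about the oracle itself: how few calls suffice to approximate the relaxation if arbitrary update rules, schedules and side computations are allowed?

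**Contribution.** We answer this question on complete graphs, for small fixed accuracy and up to factors polylogarithmic in $k$. Pairwise costs lie in $[0,1]$ throughout, and the permitted error is $\varepsilon$ times the number of edges.

We first give a randomized algorithm that perturbs the inputs of its messages by Gumbel noise. It makes six calls per edge in a sweep, compared with three for MPLP++. On every graph, its expected dual error per edge after $T$ sweeps is $O(\log k/\sqrt T)$ (Theorem 1). A sampled version finds near-optimal node marginals with a number of calls that does not depend on the number of edges (Theorem 2). At fixed accuracy on a complete graph with $n\gg\log^4k$, this is a vanishing fraction of one MPLP++ iteration.

We then show that randomness is necessary. For every deterministic algorithm there is a model with a tight relaxation on which $ck$ calls per edge give no improvement over the initial bound, for a constant $c>0$ (Theorem 3). Thus no deterministic choice of block maximizers, step sizes or schedules removes the linear dependence on $k$.

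A gap remains when only an optimal labelling is wanted. For every $\beta<1/2$ there is a fixed graph on which models with a sharp integral LP optimum require $\Omega(k^\beta)$ deterministic calls, while $O(\log^4k)$ randomized calls suffice (Theorem 4).

The results are theoretical, and the constants are not optimized. All proofs are in the appendix.

## 2 Related work

The LP relaxation and its dual are reviewed in [4]. Block-coordinate ascent methods [1–3] aim at a local consistency condition that is weaker than optimality. Voráček and Werner [5] proved that diffusion and max-marginal averaging converge to a fixed point, which may be suboptimal.

Subgradient [6], bundle [7] and Frank–Wolfe [8] methods solve the relaxation using minimization oracles. In our normalization, the textbook analysis of subgradient ascent gives error $O(\sqrt{k/T})$ per edge. Theorem 1 replaces $\sqrt k$ by $\log k$. Smoothing methods [9–11] also converge globally, and their accelerated forms depend better on $\varepsilon$. They require soft-min messages, which are a different oracle. We know of no earlier polylogarithmic bound for the min-sum oracle, nor of an earlier lower bound linear in $k$.

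Several of our tools come from other work.

- Estimating a sum by minima of exponential variables goes back to Cohen [12]. In logarithmic form this is the Gumbel perturbation used for partition functions and sampling [13, 14]. Estimating a soft-min message accurately in this way takes many samples, whereas our algorithm uses three.
- The node update is Hedge [15], and the sampled algorithm is a form of stochastic mirror descent [16].
- Combining entropy with a quadratic term weighted by the primal variables is an idea of Sherman [17]. We use an explicit variant of it.
- The expansion argument in Lemma 6 is adapted from LP decoding [18] and sparse recovery [19].

Dobzinski, Nisan and Oren [20] separate deterministic from randomized protocols for bipartite matching, in a communication model.

## 3 Preliminaries

**Notation.** Let $(\mathcal V,\mathcal E)$ be a graph with $n$ nodes, and let $\mathcal Y$ be a set of $k\ge2$ labels. Node $u$ has neighbours $\mathrm{Nb}(u)$ and degree $d_u$. Isolated nodes can be solved separately, so we assume $d_u\ge1$. MAP inference minimizes the energy
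$$E(y)=\sum_u\theta_u(y_u)+\sum_{uv\in\mathcal E}\theta_{uv}(y_u,y_v).$$
The unary costs are arbitrary reals, and $\theta_{uv}(s,t)=\theta_{vu}(t,s)\in[0,1]$.

**Primal and Dual Problems.** For distributions $\mu_u,\mu_v$ on $\mathcal Y$, let $W_{uv}(\mu_u,\mu_v)$ be the least expectation of $\theta_{uv}$ over their couplings. The LP relaxation minimizes
$$P(\mu)=\sum_u\langle\mu_u,\theta_u\rangle+\sum_{uv}W_{uv}(\mu_u,\mu_v)$$
over all *node marginals* $\mu$. We denote its optimum by $L$ and call the relaxation *tight* if $L=\min_yE(y)$.

A *reparametrization* $\phi$ defines the costs
$$\theta^\phi_u(s)=\theta_u(s)+\sum_{v\in\mathrm{Nb}(u)}\phi_{v\to u}(s),\qquad
\theta^\phi_{uv}(s,t)=\theta_{uv}(s,t)-\phi_{v\to u}(s)-\phi_{u\to v}(t),$$
and the lower bound
$$D(\phi)=\sum_u\min\theta^\phi_u+\sum_{uv}\min\theta^\phi_{uv}.$$
LP duality gives $\max_\phi D(\phi)=L$ [4]. The *error* of $\phi$ is $L-D(\phi)$, and the error of $\mu$ is $P(\mu)-L$. Both are nonnegative.

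**Definition 1.** A *message-passing algorithm* knows the graph, the labels and the unary costs. It learns about the pairwise costs only through *calls*. A call specifies a directed edge $v\to u$ and a vector $a\in\mathbb R^{\mathcal Y}$, and returns $\min_t[\theta_{uv}(s,t)+a(t)]$ for all $s$. All other computation is unrestricted.

A call with $a(t)=0$ at one label and $a=1$ elsewhere returns a column of the table. Hence $k|\mathcal E|$ calls determine the model. Our lower bounds also hold if the oracle reports, for each $s$, a minimizing label of its choice.

**Definition 2.** A model is *$\gamma$-sharp*, for $\gamma>0$, if some labelling $y^*$ satisfies
$$P(\mu)\ge E(y^*)+\gamma\max_u\big(1-\mu_u(y^*_u)\big)\quad\text{for all }\mu .$$
The relaxation is then tight, and $y^*$ is the unique MAP labelling.

## 4 Randomized Message Passing

We shift each $\theta_u$ to have minimum zero and truncate it at $d_u$. By §A.1 this loses no generality, so the algorithms assume $0\le\theta_u\le d_u$. Their only parameter is an integer $T$:
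$$T\ge64\ln^2k,\qquad \tau=1/\sqrt T,\qquad \eta=\tau/10. \tag{1}$$

**Perturbed Messages.** Define the *load* of label $s$ on the edge $v\to u$ by
$$r_{v\to u}(s)=\sum_t\exp\big(-\theta^\phi_{uv}(s,t)/\tau\big).$$
For $i=1,2,3$, draw independent standard exponential variables $e_i(t)$, $t\in\mathcal Y$. Call the oracle with $a(t)=\tau\ln e_i(t)-\phi_{u\to v}(t)$, and let $M_i$ be the answer. Set
$$\hat r_{v\to u}(s)=\frac{2}{\sum_{i=1}^3\exp\big((M_i(s)-\phi_{v\to u}(s))/\tau\big)}. \tag{2}$$

**Proposition 1.** *For every $s$, the ratio $\xi(s)=\hat r_{v\to u}(s)/r_{v\to u}(s)$ satisfies $\mathbb E\,\xi(s)=1$, $\mathbb E\,\xi(s)^2=2$ and $\mathbb E\,\xi(s)^{-2}=3$.*

Three calls therefore estimate all $k$ loads with bounded relative variance. Estimates for different labels may be fully correlated, and the analysis allows this.

**Node Update.** Each node keeps a distribution $w_u$. Given a vector $c_u$, it computes
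$$w_u^+(s)=\frac{w_u(s)e^{-\eta c_u(s)}}{\sum_{s'}w_u(s')e^{-\eta c_u(s')}}. \tag{N}$$

**Edge Update.** Given a target distribution $\mu_u$, the edge moves its loads towards the target:
$$\phi^+_{v\to u}(s)=\operatorname{clip}\left(\frac{w_u(s)\,\phi_{v\to u}(s)+\eta\big(\mu_u(s)-\hat r_{v\to u}(s)\big)}{w^+_u(s)}\right). \tag{E}$$
Here clip is the projection onto $[-1,\frac12]$. Both directions of an edge are updated simultaneously, with fresh noise.

Dividing by the weights gives each label its own step size, which avoids a polynomial dependence on $k$. The weights change over time, however, and this creates a first-order error. The following target cancels it:
$$q_u(s)=\frac1{2d_u}\sum_{v\in\mathrm{Nb}(u)}\phi_{v\to u}(s)^2,\qquad
\mu_u(s)=w_u(s)\big(1+\langle w_u,q_u\rangle-q_u(s)\big). \tag{3}$$
Since $0\le q_u\le\frac12$, the vector $\mu_u$ is a distribution and $\mu_u\le\frac32w_u$.

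> **Algorithm 1 (RMP).** Start with uniform $w_u$ and $\phi\equiv-1$. Repeat $T$ times:
> 1. At every node, compute $\mu_u$ by (3), and $w_u^+$ by (N) with $c_u=\theta_u^\phi/d_u$.
> 2. On every directed edge, compute $\hat r$ by (2) and $\phi^+$ by (E).
> 3. Record $\phi$. Replace $(w,\phi)$ by $(w^+,\phi^+)$.
>
> Return the average $\bar\phi$ of the recorded reparametrizations.

One further call per edge evaluates $D(\bar\phi)$. This is a valid lower bound for every outcome of the noise.

**Sampling the Edges.** If only node marginals are wanted, most edges of a dense graph need not be visited.

> **Algorithm 2 (sampled RMP).** Start with uniform $w_u$. Repeat $T$ times:
> 1. Every node $u$ selects a uniformly random neighbour $v(u)$.
> 2. On each selected edge, start from $\phi\equiv-1$ and apply (E) $T$ times, with $\mu=w^+=w$ fixed at both endpoints. Let $\tilde\phi$ be the average of the $T$ iterates to which (E) was applied.
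> 3. Record $w$. Update every node by (N) with $c_u=\theta_u/d_u+\tilde\phi_{v(u)\to u}$.
>
> Return the average $\bar w$ of the recorded marginals.

## 5 Theoretical Analysis

**Convergence of RMP.** The next two theorems hold for every graph, for pairwise costs in $[0,1]$ and parameters as in (1). The constant $C$ is absolute.

**Theorem 1.** *Algorithm 1 makes $6T|\mathcal E|$ calls, and*
$$\mathbb E\,[L-D(\bar\phi)]\le C|\mathcal E|\,\frac{\ln k}{\sqrt T}.$$

**Theorem 2.** *Algorithm 2 makes at most $6nT^2$ calls, and*
$$\mathbb E\,[P(\bar w)-L]\le C|\mathcal E|\,\frac{\ln k}{\sqrt T}.$$

For $0<\varepsilon\le1$, expected error $\varepsilon|\mathcal E|$ is thus reached with $T=O(\varepsilon^{-2}\log^2k)$.

### 5.1 Limits of Deterministic Message Passing

Put $\varepsilon_0=10^{-6}$.

**Theorem 3.** *There are absolute constants $c>0$ and $k_0$ with the following property. Let $n\ge99$ and $k\ge k_0$. Consider a deterministic message-passing algorithm that makes at most $ck|\mathcal E|$ calls on models on the complete graph with pairwise costs in $\{0,1\}$.*

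*(a) If it outputs a reparametrization $\phi$, then some such model has a tight relaxation with $L>\varepsilon_0|\mathcal E|$, while $D(\phi)\le D(0)=0$.*

*(b) If it outputs node marginals, or an estimate of $L$, then its error exceeds $\varepsilon_0|\mathcal E|$ on some such model.*

The proof uses two kinds of edges. Edges of the first kind force good marginals to spread over many labels. Edges of the second kind look like zero tables to the algorithm, but vanish only on the few rows and columns that its calls single out.

The same construction can hide an optimal labelling.

**Theorem 4.** *For every $0<\beta<1/2$ there is a fixed graph such that, for $\frac14$-sharp models on it with pairwise costs in $\{0,1\}$:*

*(a) every deterministic message-passing algorithm that finds the MAP labelling makes $\Omega(k^\beta)$ calls in the worst case;*

*(b) Algorithm 2, followed by choosing a most probable label at each node, finds it with probability at least $4/5$ using $O(\log^4k)$ calls.*

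*The implied constants depend only on $\beta$.*

Finally, randomization cannot improve the dependence on the size of the graph any further.

**Proposition 2.** *On the complete graph with $n\ge99$ and $k\ge2$, a randomized message-passing algorithm with expected error at most $\varepsilon_0|\mathcal E|$ on every model needs $\Omega(n^2)$ calls in the worst case to output a reparametrization, and $\Omega(n)$ calls to output node marginals.*

For complete graphs and any fixed $0<\varepsilon\le\varepsilon_0$, the optimal numbers of calls are as follows.

| Output | Deterministic | Randomized, lower bound | Randomized, upper bound |
|---|---|---|---|
| Reparametrization | $\Theta(n^2k)$ | $\Omega(n^2)$ | $O(n^2\log^2k)$ |
| Node marginals | $\Theta(n^2k)$ | $\Omega(n)$ | $O(n\log^4k)$ |

## 6 Parallelization

MPLP++ processes one matching at a time, so an iteration on a complete graph has at least $n-1$ consecutive stages. In a sweep of RMP, all calls depend only on the previous iterate and fresh noise, and each edge writes only its own variables. Algorithm 1 therefore needs $T$ parallel rounds of calls and Algorithm 2 needs $T^2$, independently of $n$. The sums between rounds have depth $O(\log(nk))$.

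Each call is accompanied by $O(k)$ other operations, counting real arithmetic, exponentials, logarithms and random draws at unit cost. Whenever a message takes $O(k)$ time, Algorithm 1 thus runs in time $O(|\mathcal E|\,k\,\varepsilon^{-2}\log^2k)$. This includes Monge tables with constant-time access to their entries [21].

## 7 Conclusions and Outlook

In the min-sum oracle model, randomness reduces the cost of approximating the LP relaxation from linear to polylogarithmic in the number of labels. It also makes the number of calls for node marginals independent of the density of the graph.

We have not determined the optimal dependence on $\varepsilon$, nor whether the exponent in Theorem 4 can exceed $1/2$. How RMP compares with MPLP++ on practical instances remains to be tested.

## Appendix A. Formal Proofs

### A.1 Additional Notation

Superscripts $j$ index steps, and $\operatorname{avg}_j$ is the average over $j=1,\dots,T$. Products and quotients of vectors are taken entrywise. We write $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$. Constants in $O(\cdot)$ are absolute, except in the proof of Theorem 4. From (1),
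$$\tau\ln k\le\tfrac18,\qquad \eta<0.02,\qquad \eta T=\tfrac1{10\tau}.$$

Call a pair $(f,g)$ *admissible* for the edge $uv$ if its entries lie in $[-\frac12,\frac12]$ and $f(s)+g(t)\le\theta_{uv}(s,t)$ for all $s,t$.

**Lemma 1.** *(a) Some $\phi^*$ is admissible on every edge and satisfies $\sum_u\min\theta_u^{\phi^*}\ge L$.*

*(b) $W_{uv}(\mu_u,\mu_v)$ is the maximum of $\langle\mu_u,f\rangle+\langle\mu_v,g\rangle$ over admissible pairs. In particular, it is convex, and it is 1-Lipschitz in each argument with respect to $\mathrm{TV}$.*

*Proof.* Let $(f,g)$ be the part of an optimal reparametrization on $uv$. Adding $\min\theta^\phi_{uv}$ to $f$ gives $f+g\le\theta_{uv}$ and moves the edge term of $D$ into a node term.

Replace $g(t)$ by $\min_s[\theta_{uv}(s,t)-f(s)]$, and then $f(s)$ by $\min_t[\theta_{uv}(s,t)-g(t)]$. No entry decreases, and both formulas hold for the resulting pair. Shift $f$ and $g$ by opposite constants so that $\max g=\frac12$. This preserves the sum of the node terms. The formula for $f$ now gives $f\in[-\frac12,\frac12]$, and the formula for $g$ gives $g\ge-\frac12$. Doing this on every edge proves (a).

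For (b), apply the same steps to an optimal dual solution of the transportation problem. ∎

Lemma 1(b) justifies the truncation in §4. In the truncated model, move all mass from truncated labels to a label of zero unary cost. Each unit moved saves $d_u$ in unary cost and adds at most $d_u$ in pairwise cost. The resulting marginals have the same value in both models. So $L$ is unchanged, and marginals transfer back without loss. Undoing the truncation can only increase $D(\phi)$.

### A.2 Upper Bounds

**Proof of Proposition 1.** Let $x(s,t)=\exp(-\theta^\phi_{uv}(s,t)/\tau)$. The $i$th summand in (2) equals $\min_te_i(t)/x(s,t)$, which is exponential with rate $r_{v\to u}(s)$. Hence $\xi(s)=2/\Gamma$, where $\Gamma$ has density $y^2e^{-y}/2$ on $y>0$. Integration gives $\mathbb E\,\Gamma^{-1}=\mathbb E\,\Gamma^{-2}=\frac12$ and $\mathbb E\,\Gamma^2=12$. ∎

In both algorithms, the entries of $c_u$ lie in $[-1,\frac32]$.

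**Lemma 2.** *Apply (N) $T$ times from the uniform distribution, with arbitrary $c^j\in[-1,\frac32]^{\mathcal Y}$. Put $\lambda^j=\langle w^j,c^j\rangle$ and $\kappa^j=w^j/w^{j+1}$. Then*
$$|\kappa^j(s)-1|\le3\eta,\qquad w^j(s)\ge k^{-1}e^{-1/(4\tau)}, \tag{4}$$
$$\kappa^j(s)-1\le\eta\big(c^j(s)-\lambda^j\big)+7\eta^2, \tag{5}$$
$$\operatorname{avg}_j\lambda^j\le\min_s\operatorname{avg}_jc^j(s)+O(\tau\ln k). \tag{6}$$

*Proof.* We have $\kappa^j(s)=\sum_{s'}w^j(s')e^{\eta(c^j(s)-c^j(s'))}$, and each exponent has absolute value at most $\frac52\eta$. This gives (4), since $\frac52\eta T=1/(4\tau)$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives (5).

Finally, $\sum_j\ln\kappa^j(s)=\ln(w^1(s)/w^{T+1}(s))\ge-\ln k$. Combining this with $\ln\kappa\le\kappa-1$ and (5) gives (6). ∎

A *regular run* on an edge consists of $T$ applications of (E), starting from $\phi\equiv-1$, under the following conditions at both endpoints:

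- the distributions $w^j,w^{j+1},\mu^j$ are determined before the noise of step $j$ is drawn;
- the bounds (4) hold, and $\mu^j\le\frac32w^j$.

All edge runs in both algorithms are regular. For one direction $v\to u$, write $f=\phi_{v\to u}$, drop the node indices, and put
$$\rho=r/w,\qquad h=(\mu-\hat r)/w=\mu/w-\rho\xi .$$
Then (E) reads $f^+=\operatorname{clip}(\kappa(f+\eta h))$.

**Lemma 3.** *At every step of a regular run, $\mathbb E\langle w,h^2\rangle=O(1)$ and $\mathbb E\sum_sr(s)=O(1)$.*

*Proof.* First, $f(s)=-1$ implies $\rho(s)\le1$. Indeed, in this case $\theta^\phi_{uv}(s,t)\ge\frac12$ for all $t$, so (4) gives
$$\rho(s)\le ke^{-1/(2\tau)}\cdot ke^{1/(4\tau)}\le1 .$$
In particular, $\rho\le1$ initially.

Next, $|f|\le1$, $|\kappa-1|\le3\eta<0.06$ and $\mu/w\le\frac32$ give
$$\kappa(f+\eta h)\le f+5\eta-0.9\,\eta\rho\xi . \tag{7}$$
So no entry of $\phi$, in either direction, grows by more than $5\eta$ in a step. If $f^+(s)>-1$, then $f^+(s)$ is at most the right side of (7). Using $\tau=10\eta$ and $ye^{-ay}\le1/(ea)$, we obtain at such a label
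$$\rho^+\le\kappa\rho\exp\Big(\frac{10\eta-0.9\,\eta\rho\xi}{\tau}\Big)
=\kappa e\rho\,e^{-0.09\rho\xi}\le\frac{12}{\xi}.$$
Thus $\rho^+(s)\le\max\{1,12/\xi(s)\}$ in all cases.

The distribution $w^+$ is determined before $\xi$ is drawn. Proposition 1 therefore gives $\mathbb E\langle w^+,(\rho^+)^2\rangle\le1+144\cdot3=433$. Consequently, at every step,
$$\mathbb E\langle w,h^2\rangle\le\tfrac94+2\cdot433,\qquad
\mathbb E\sum_sr(s)=\mathbb E\langle w,\rho\rangle\le\sqrt{433}.\qquad∎$$

The error caused by the changing weights is
$$\Delta^j_{v\to u}=\frac1{2\eta}\sum_sw_u^j(s)\big(\kappa_u^j(s)-1\big)\phi^j_{v\to u}(s)^2 .$$

**Lemma 4.** *Consider a regular run with $f^j=\phi^j_{v\to u}$ and $g^j=\phi^j_{u\to v}$. For every fixed admissible pair $(f^*,g^*)$,*
$$\mathbb E\operatorname{avg}_j\Big[\langle\mu_u^j,f^*-f^j\rangle+\langle\mu_v^j,g^*-g^j\rangle-\min\theta^{\phi^j}_{uv}-\Delta^j_{v\to u}-\Delta^j_{u\to v}\Big]\le O(\tau\ln k).$$

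*Proof.* Define
$$\psi^j=\sum_sw_u^j(s)\big(\tfrac12f^j(s)^2-f^j(s)f^*(s)\big),$$
so that $|\psi^j|\le1$. Clipping cannot increase $\frac12y^2-yf^*(s)$, because $f^*(s)$ lies in the clipping interval. Since $w^+\kappa=w$,
$$\psi^+\le\big\langle w,\ \tfrac12\kappa(f+\eta h)^2-(f+\eta h)f^*\big\rangle .$$
Expanding and subtracting $\psi$ yields
$$\psi^+-\psi\le\eta\langle\mu-\hat r,f-f^*\rangle+\eta\Delta_{v\to u}
+\big\langle w,\ (\kappa-1)\eta fh+\tfrac12\kappa\eta^2h^2\big\rangle .$$
The last term has expectation $O(\eta^2)$ by (4) and Lemma 3. The conditional expectation of $\hat r$ is $r$. Summing over the steps and dividing by $\eta T$ gives
$$\mathbb E\operatorname{avg}_j\big[\langle\mu_u^j-r^j_{v\to u},f^*-f^j\rangle-\Delta^j_{v\to u}\big]\le\frac2{\eta T}+O(\eta)=O(\tau). \tag{8}$$
The same bound holds in the other direction.

At a given step, let $x(s,t)=\exp(-\theta^\phi_{uv}(s,t)/\tau)$ and $Z=\sum_{s,t}x(s,t)$. Admissibility and Jensen's inequality give
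$$\langle r_{v\to u},f^*-f\rangle+\langle r_{u\to v},g^*-g\rangle
\le\sum_{s,t}x\,\theta^\phi_{uv}
=\tau\sum_{s,t}x\ln\frac1x
\le\tau Z\ln\frac{k^2}Z\le\tau(2Z\ln k+1).$$
Also, $-\min\theta^\phi_{uv}\le\tau\ln Z\le\tau Z$. By Lemma 3, $\mathbb EZ=O(1)$. Adding the averaged expectations of these two bounds to the two copies of (8) proves the lemma. ∎

**Proof of Theorem 1.** A sweep makes three calls per directed edge. Sum Lemma 4 over all edges, with the pairs given by $\phi^*$ from Lemma 1. Since $\sum_u\langle\mu_u^j,\theta_u^{\phi^*}\rangle\ge L$, we obtain
$$L\le\mathbb E\operatorname{avg}_j\Big[\sum_u\Big(\langle\mu^j_u,\theta_u^{\phi^j}\rangle+\sum_{v\in\mathrm{Nb}(u)}\Delta^j_{v\to u}\Big)+\sum_{uv}\min\theta^{\phi^j}_{uv}\Big]+O(|\mathcal E|\tau\ln k). \tag{9}$$

Fix a node and a step. By (3) and (5), respectively,
$$\langle\mu_u,\theta_u^\phi\rangle=d_u\big(\lambda_u-\langle w_u,q_u(c_u-\lambda_u)\rangle\big),$$
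$$\sum_v\Delta_{v\to u}=\frac{d_u}\eta\langle w_u,(\kappa_u-1)q_u\rangle\le d_u\big(\langle w_u,q_u(c_u-\lambda_u)\rangle+4\eta\big).$$
The terms containing $q_u$ cancel, so node $u$ contributes at most $d_u(\lambda_u+4\eta)$ to the bracket in (9). By (6), the average of this contribution is at most $\min\theta_u^{\bar\phi}+O(d_u\tau\ln k)$.

By concavity, $\operatorname{avg}_j\min\theta^{\phi^j}_{uv}\le\min\theta^{\bar\phi}_{uv}$. Since $\sum_ud_u=2|\mathcal E|$, inequality (9) gives $L\le\mathbb E\,D(\bar\phi)+O(|\mathcal E|\tau\ln k)$. ∎

**Proof of Theorem 2.** Each outer step uses at most $n$ edges, with $6T$ calls on each.

For the analysis, imagine that in outer step $j$ the inner run is performed on every edge before the neighbours are selected. This does not change the distribution of the output. It defines a full reparametrization $\tilde\phi^j$. Given this reparametrization and the past, $d_uc_u^j$ has expectation $\theta_u^{\tilde\phi^j}$.

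In the inner runs $\kappa=1$, so $\Delta=0$. Condition on the earlier outer steps, and apply Lemma 4 with a maximizing pair for $W_{uv}(w^j_u,w^j_v)$ from Lemma 1(b). Using concavity of the minimum and summing over the edges gives
$$\mathbb E\,P(w^j)\le\mathbb E\Big[\sum_u\langle w_u^j,\theta_u^{\tilde\phi^j}\rangle+\sum_{uv}\min\theta_{uv}^{\tilde\phi^j}\Big]+O(|\mathcal E|\tau\ln k).$$

Fix optimal marginals $\mu^*$. Reparametrization preserves $P$, so every $\phi$ satisfies
$$L=P(\mu^*)\ge\sum_u\langle\mu^*_u,\theta^\phi_u\rangle+\sum_{uv}\min\theta^\phi_{uv}.$$
Subtracting, we get
$$\mathbb E\,P(w^j)-L\le\sum_ud_u\,\mathbb E\langle w_u^j-\mu_u^*,c_u^j\rangle+O(|\mathcal E|\tau\ln k).$$
Average over $j$, and apply (6) and the convexity of $P$. ∎

### A.3 Lower Bounds

Fix integers $m,b\ge2$ and a multiple $K$ of $b$. Put
$$N=\big\lfloor10^{-6}K\,b^{-m/(m-1)}\big\rfloor,$$
and assume $N\ge1$. We call $1,\dots,K$ the *ordinary* labels.

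Consider $24m$ partitions of the ordinary labels into blocks of size $b$. A *collision* of an ordered set $S$ is a pair $(s,i)$ such that $s\in S$ and the block of $s$ in partition $i$ contains an earlier element of $S$. The number of collisions does not depend on the order.

**Lemma 5.** *The partitions can be chosen so that every set $S$ with $|S|\le3N$ has at most $m|S|$ collisions.*

*Proof.* Choose the partitions independently and uniformly. Fix $S$ of size $j$, and reveal the positions of its elements one at a time. After $l<j$ elements have been placed in a partition, the next one collides with probability at most $l(b-1)/(K-l)\le jb/K$. So $S$ has at least $mj$ collisions with probability at most
$$\binom{24mj}{mj}(jb/K)^{mj}\le(24e\,jb/K)^{mj}.$$
There are at most $(eK/j)^j$ sets of size $j$. The total failure probability is therefore at most
$$\sum_{j=1}^{3N}\big[e(24eb)^m(j/K)^{m-1}\big]^j .$$
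Each bracket is at most $e(24e)^m(3\cdot10^{-6})^{m-1}<\frac1{10}$, so the sum is less than one. ∎

**The Gadget.** Fix such partitions. On the ordinary labels, define symmetric tables with entries in $\{0,1\}$:

- The *filter* $F_i(s,t)$ is zero exactly when $s\ne t$ lie in the same block of partition $i$.
- For a set $X$ of ordinary labels, the *decoy* $H_X(s,t)$ is zero exactly when $s\in X$ or $t\in X$.

The gadget consists of $24m+1$ triangles that share one node, the *hub*. It has $48m+3$ nodes and zero unary costs. Edges at the hub carry the Potts cost $[s\ne t]$. The remaining *outer* edges carry $F_1,\dots,F_{24m}$ and $H_X$.

We *plant* a label $z$ in one of two ways:

1. Add a new label $z=\star$. On the outer edges, $(\star,\star)$ costs zero and every other pair containing $\star$ costs one. The hub edges remain Potts.
2. Choose an ordinary label $z\notin X$, and set the entry $(z,z)$ to zero on all outer edges.

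In both cases the constant labelling $z$ has energy zero.

**Lemma 6.** *If $|X|\le N$, the planted gadget satisfies $P(\mu)\ge\frac14(1-\mu_u(z))$ for all $\mu$ and every node $u$.*

*Proof.* Let $p$ be the marginal of the hub, and let $\alpha=1-p(z)$. We first show that
$$\sum_{\text{outer }e}W_e(p,p)\ge\alpha/2. \tag{10}$$

Order the labels with $z$ first and the others by decreasing $p$. Split the others into consecutive groups $X_0,X_1,\dots$ of size $N$; the last group may be smaller. For $s\ne z$, call $(s,i)$ *bad* if the block of $s$ in partition $i$ contains an earlier label from $X_0\cup\{z\}$.

The first $j$ labels after $z$ have at most $3mj$ bad pairs. To see this, apply Lemma 5 as follows, omitting $z$ from the sets if $z=\star$.

- If $j\le N$, these pairs are collisions of a set of at most $j+1$ labels. There are at most $m(j+1)\le3mj$ of them.
- If $j>N$, the labels lie in $X_0,\dots,X_l$ with $l\ge1$ and $lN<j$. For each $1\le l'\le l$, the bad pairs of $X_0\cup X_{l'}$ are collisions of $X_0\cup X_{l'}\cup\{z\}$. This gives at most $3mNl\le3mj$ pairs in total.

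Since $p$ is nonincreasing along these labels, summation by parts yields
$$\sum_{(s,i)\text{ bad}}p(s)\le3m\alpha .$$

Now let $s\in X_0$ with $(s,i)$ not bad, and let $B$ be the block of $s$ in partition $i$. Then $z\notin B$, the label $s$ comes first in $B$, and $(t,i)$ is bad for every other $t\in B$. Row $s$ of $F_i$ vanishes only on $B\setminus\{s\}$. In any coupling of $p$ with itself, this row therefore costs at least $p(s)-p(B\setminus\{s\})$. For fixed $i$, different such labels have different blocks. Summing over all these pairs gives
$$\sum_iW_{F_i}(p,p)\ge24m\,p(X_0)-2\sum_{(s,i)\text{ bad}}p(s)\ge24m\big(p(X_0)-\alpha/4\big).$$
The left side is also nonnegative, so it is at least $2p(X_0)-\alpha/2$.

In the decoy, the rows outside $X\cup\{z\}$ have mass $\alpha-p(X)$ and vanish only in the columns of $X$. Its cost is thus at least $\alpha-2p(X)\ge\alpha-2p(X_0)$. Adding the two bounds proves (10).

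For each node $u$, let $\delta_u=\mathrm{TV}(\mu_u,p)$. The Potts edge from the hub to $u$ costs $\delta_u$. By Lemma 1(b), the triangle with outer edge $uv$ costs
$$\delta_u+\delta_v+W_{uv}(\mu_u,\mu_v)\ge\tfrac12(\delta_u+\delta_v)+\tfrac12W_{uv}(p,p).$$
Hence $P(\mu)\ge\frac12\sum_u\delta_u+\frac14\alpha$. The lemma follows from $1-\mu_u(z)\le\alpha+\delta_u$. ∎

**Padding.** To reach exactly $k$ labels, add copies of one ordinary label. A call to the padded model is simulated by one call to the original model, after minimizing $a$ over the copies. Merging the copies preserves $P$, and restricting $\phi$ to the original labels cannot decrease $D$. Sharpness is preserved if the planted label is not the copied one. It therefore suffices to treat unpadded models.

**Proof of Theorem 3.** Take $m=b=2$, let $K$ be the largest even integer below $k$, and plant $\star$. The gadget has 99 nodes, and $N=\Omega(k)$ for large $k$.

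Replace each gadget node by a class of $\nu=\lfloor n/99\rfloor$ nodes. Replace each gadget edge by all $\nu^2$ edges between its two classes, with the same table. All other edges of the complete graph get zero tables. Nodes in the hub class get $\theta_u(\star)=\nu/16$, and all other unary costs are zero. Since $\nu\ge n/198$, we have $\nu^2/32>\varepsilon_0|\mathcal E|$, and we can choose $c$ so that $ck|\mathcal E|\le\nu^2N/2$.

In the *reference model*, every decoy has $X=\{1,\dots,K\}$. Uniform marginals on the ordinary labels have cost zero, so its optimum is $L_0=0$.

Run the algorithm on this model. For each call on a decoy edge $e$, record an ordinary label that minimizes the query vector among the ordinary labels. In case (a), record for each decoy edge $e=uv$ one more ordinary label $\sigma_e$, which maximizes $\phi_{v\to u}(s)+\phi_{u\to v}(s)$ over ordinary $s$ for the output $\phi$. Let $X_e$ be the set of labels recorded for $e$. The *hard model* has decoy $H_{X_e}$ on $e$ and is otherwise unchanged.

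All calls have the same answers in both models. Indeed, in an ordinary row of a decoy, the minimum over ordinary columns is still attained at the recorded label, where the cost is zero. Entries involving $\star$ have not changed. So the algorithm produces the same output on both models.

At least half of the decoy edges receive fewer than $N$ calls, and these have $|X_e|\le N$. For marginals $\mu$, let $\bar\alpha$ be the average of $1-\mu_u(\star)$ over the hub class. Choose one node from every class, uniformly and independently. The pairwise part of $P(\mu)$ is $\nu^2$ times the expected cost of the resulting gadget. Its hub is independent of its decoy edge, so in the hard model Lemma 6 bounds this expectation below by $\bar\alpha/8$. Including the unary costs, the objectives $P_0$ and $P_1$ of the reference and hard models satisfy
$$P_0(\mu)\ge\frac{\nu^2}{16}(1-\bar\alpha),\qquad P_1(\mu)\ge\frac{\nu^2}{16}(1+\bar\alpha). \tag{11}$$
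The constant labelling $\star$ has energy $\nu^2/16$. Hence the hard model is tight, with optimum $L_1=\nu^2/16$.

By (11), the errors of any $\mu$ in the two models add up to at least $\nu^2/16$. The same holds for any estimate of the optimum. This proves (b).

For (a), bound each minimum in $D(\phi)$ for the hard model by a uniform average over ordinary labels $s$.

- At a node, use the label $s$.
- On a Potts edge or a zero edge, use $(s,s)$.
- On a filter, pair $s$ with the other label of its block.
- On a decoy $e=uv$, use $(\sigma_e,\sigma_e)$. Its reparametrized cost is at most the average of $-\phi_{v\to u}(s)-\phi_{u\to v}(s)$.

All original costs used here are zero, and the averages of $\phi$ cancel between nodes and edges. Thus $D(\phi)\le0$. Every unary and pairwise cost has minimum zero, so $D(0)=0$. ∎

**Proof of Theorem 4.** Choose $m\ge2$ with $1-\beta m/(m-1)\ge\beta$, and take the corresponding gadget graph. Let $b=\lceil k^\beta\rceil$, and let $K$ be the largest multiple of $b$ not exceeding $k$. Then $Q=\min\{N,\lfloor b/2\rfloor\}=\Omega(k^\beta)$ for large $k$.

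(a) Run the algorithm on the unplanted gadget with $X=\{1,\dots,K\}$, stopping it if it requests more than $Q$ calls. For a call on the decoy, mark a minimizer of the query vector. For a call on a filter, mark a minimizer within every block of its partition. At most $QK/b\le K/2$ labels are marked.

Replace $X$ by the set of labels marked in decoy calls, so that $|X|\le N$. Plant any unmarked ordinary label $z$ that is not used for padding. By Lemma 6 the resulting model is $\frac14$-sharp, and its MAP labelling is constantly $z$.

No answer changes. A decoy call still returns $\min a$ in every row. In a filter call, the block of $z$ contains a marked label $t\ne z$ with $a(t)\le a(z)$. The pair $(z,t)$ already costs zero, so the new zero at $(z,z)$ has no effect.

For large $k$ there are at least two choices of $z$. They give different MAP labellings and the same answers to these calls. The algorithm cannot solve both models within $Q$ calls.

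(b) The graph is fixed, so Theorem 2 with $T=O(\log^2k)$ gives $\mathbb E[P(\bar w)-L]\le\frac1{40}$, using $O(\log^4k)$ calls. By Markov's inequality, $P(\bar w)-L<\frac18$ with probability at least $\frac45$. Sharpness then gives $\bar w_u(y^*_u)>\frac12$ at every node. ∎

**Proof of Proposition 2.** Let $\mathcal Y=\{0,\dots,k-1\}$. Split the nodes into sets $A$ and $B$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For $u\in A$ and $v\in B$, set $\theta_{uv}(s,t)=[s\not\equiv\zeta_{uv}\pmod 2]$ for a bit $\zeta_{uv}$. All other costs are zero. Suppose the algorithm makes at most $Q$ calls.

For reparametrizations, choose the bits independently and uniformly. The optimum $L$ is the sum, over $u\in A$, of the number of minority bits at $u$. Hence
$$\mathbb E\,L\ge|A|\big(|B|-\sqrt{|B|}\big)/2\ge|\mathcal E|/8 .$$
Condition on the algorithm's randomness and on the answers it receives. This fixes $\phi$, and the bits of unqueried edges remain uniform. Bound every minimum in $D(\phi)$ by the uniform average over the labels $0$ and $1$, except that on an unqueried edge between $A$ and $B$ we use $s=\zeta_{uv}$. In expectation the terms containing $\phi$ cancel. Only queried edges contribute an original cost, at most $\frac12$ each. So $\mathbb E\,D(\phi)\le Q/2$, and expected error at most $\varepsilon_0|\mathcal E|$ forces $Q\ge|\mathcal E|/5$.

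For marginals, let $\zeta_{uv}=\zeta_u$ with independent uniform bits $\zeta_u$. Then $L=0$. At least $|A|-Q$ of these bits are never observed, and each contributes $|B|/2$ to the conditional expectation of $P(\mu)$. Thus $(|A|-Q)|B|/2\le\varepsilon_0|\mathcal E|$, which forces $Q\ge n/3$. ∎
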